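# Explicit Construction of a Small $\varepsilon$-Net for Linear Threshold Functions on Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct, in deterministic time $\mathsf{poly}(n/\varepsilon)$, a set of permutations of $[n]$ that meets every set of the form $\{\pi:\sum_i w(i,\pi(i))\ge\theta\}$ of density at least $\varepsilon$. This holds for all $\varepsilon>0$ and all real weights. For $1/n!\le\varepsilon\le1/2$ the size is optimal up to the exponent. We also construct such a net for travelling salesman tours when $\varepsilon\ge\exp(-n^{1-\alpha})$, with an exponent depending on the constant $\alpha>0$. Thus, for every constant $c$, one explicit list of polynomially many tours contains, for every choice of edge costs, a tour that is beaten by less than an $n^{-c}$ fraction of all tours.

## 1 Introduction

Rabani and Shpilka [RS10] constructed an explicit subset of the binary cube, of size $\mathsf{poly}(n/\varepsilon)$, that meets every halfspace of measure at least $\varepsilon$. Their theorem can be read as a statement about optimization. One can write down a short list of candidates before seeing a linear objective, and the best candidate will rank in the top $\varepsilon$ fraction of all solutions. We ask whether such a list can be written down for the assignment problem and for the travelling salesman problem. There the coordinates of a solution are dependent, and solutions for separate groups of coordinates cannot simply be concatenated.

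For $w\in\mathbb R^{n\times n}$ and $\pi\in S_n$ let $w(\pi)=\sum_i w(i,\pi(i))$. A *halfspace* is the accepting set $\{\pi:w(\pi)\ge\theta\}$ of a linear threshold function (LTF). A *tour* is a permutation consisting of one cycle, and $\mathcal T_n$ is the set of tours. An *$\varepsilon$-net for LTFs on* $\Omega\subseteq S_n$ is a subset of $\Omega$ that meets every halfspace containing at least $\varepsilon|\Omega|$ members of $\Omega$. A random sample of polynomial size is such a net with high probability [HW87]. We call a construction *explicit* if a deterministic algorithm lists it in time polynomial in the stated size bound.

**Theorem 1.1.** *There is a universal constant $a$ such that for every $n$ and every $0<\varepsilon\le1$ there is an explicit $\varepsilon$-net for LTFs on $S_n$ of size $O((n/\varepsilon)^a)$.*

Only the exponent can be improved. If $\varepsilon\le1/2$, a net needs $n/2$ members, since the permutations that send $1$ to a value unused by the net form a halfspace. If $\varepsilon\ge1/n!$, it needs $1/(2\varepsilon)$ members, since it must meet a random translate of a halfspace with $\lceil\varepsilon n!\rceil$ elements.

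**Theorem 1.2.** *For every $0<\alpha<1$ there is a constant $a$ such that for every $n$ and every $\exp(-n^{1-\alpha})\le\varepsilon\le1$ there is an explicit $\varepsilon$-net for LTFs on $\mathcal T_n$ of size $O((n/\varepsilon)^a)$.*

We do not know whether the restriction on $\varepsilon$ can be removed. The tours that are cheaper than every member of a net form a halfspace that the net misses. This gives the following corollary.

**Corollary 1.3.** *For every constant $c$ there is an explicit list of $\mathsf{poly}(n)$ tours such that, for all real edge costs, symmetric or not, less than an $n^{-c}$ fraction of all tours are cheaper than the cheapest tour on the list.*

Theorem 1.1 has other readings as well. The net contains a perfect matching of every bipartite graph on $[n]\times[n]$ that has at least $\varepsilon n!$ perfect matchings. In statistics, if the observed value of a linear permutation statistic exceeds its value on every member of the net, then its exact one-sided $p$-value is below $\varepsilon$.

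### 1.1 Proof technique

When $\varepsilon$ is very small, we factor a permutation into three layers of independent block permutations and derandomize one layer at a time. This has an overhead of $2^{O(\sqrt n\log n)}$, so the main work concerns larger $\varepsilon$.

Let $t$ be about $\ln(n/\varepsilon)$. We can afford to guess $O(t/\ln n)$ edges. After fixing that many, we may assume that no edge is popular in the halfspace. We then place the average permutation matrix of the halfspace in the convex hull of our net.

To do so, we rescale the objective and add row and column constants, which brings it to a normal form. In this form a small fraction of the edges are *forbidden* and may have arbitrarily negative weights. A few others have large positive weights, and are handled by guessing. It remains to avoid every forbidden edge while gaining $\Omega(t)$ on the others.

We arrange the vertices in layers of size $n^{\Omega(1)}$, using an 8-wise independent permutation, and join consecutive layers by cyclic shifts. The shifts form a product space. For some arrangement, a product distribution with entropy deficiency $O(t)$ achieves the gain and uses only $O(t/\ln n)$ forbidden edges. We derandomize this distribution by extending the hashing method of [RS10]. The remaining forbidden edges are removed by a change small enough to be guessed.

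*Organization.* Section 2 collects the tools. Section 3 treats very small $\varepsilon$, and section 4 treats product spaces. Section 5 contains the main construction, from which section 6 derives both theorems.

### 1.2 Related works

The closest constructions concern product spaces. Besides [RS10], there are hitting sets of polynomial size for combinatorial rectangles [LLSZ97] and combinatorial shapes [BDS13]. Gopalan, Kane, and Meka [GKM18] fool halfspaces over $[m]^n$ with a seed length that is optimal up to a factor of $O((\log\log(mn/\varepsilon))^2)$. For permutations, the standard pseudorandom objects are almost $k$-wise independent families [KNR09], which have polynomial size only for constant $k$. We are not aware of earlier work on explicit $\varepsilon$-nets for LTFs on $S_n$ or $\mathcal T_n$.

The rank of a tour among all tours is studied under the name *domination ratio* [AGK04]. Kühn and Osthus [KO14] obtained ratio $1/2-o(1)$ in polynomial time for arbitrary costs. Kühn, Osthus, and Patel [KOP16] obtained $1-O(n^{-1/28})$ for symmetric costs in $\{0,1\}$. These algorithms build their tours from the costs. The list in Corollary 1.3 is the same for all instances.

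## 2 Preliminaries

For a distribution $q$ on a finite set $M$ let $D(q)=\sum_a q(a)\ln(|M|q(a))$. Equivalently, $D(q)$ is the average over $a\in M$ of $\varphi(|M|q(a)-1)$, where
$$\varphi(u)=(1+u)\ln(1+u)-u .$$

Call $N\subseteq M^\ell$ *$t$-complete* if, whenever $\sum_jD(q_j)\le t$, some distribution on $N$ has marginals $q_1,\dots,q_\ell$. By separation of convex sets, this is equivalent to requiring, for all such $q_j$ and all $f_j:M\to\mathbb R$, that
$$\max_{y\in N}\sum_jf_j(y_j)\ge\sum_j\mathbb E_{q_j}f_j. \tag{1}$$
It suffices to check (1) for a dense set of $f$. By subadditivity of entropy, the marginals of the uniform distribution on a set of density at least $e^{-t}$ satisfy $\sum_jD(q_j)\le t$. Hence a $t$-complete set meets every set $\{y:\sum_jf_j(y_j)\ge\theta\}$ of density at least $e^{-t}$.

### 2.1 $k$-wise independent distributions

Polynomials of degree at most four over a field of characteristic two give the following.

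**Fact 2.1.** *If $m$ is a power of two, there is an explicit 5-wise independent sample space in $[m]^n$ of size $(mn)^{O(1)}$.*

A random permutation is *8-wise independent* if it maps every 8-tuple of distinct points to a uniformly random such tuple. We allow unequal probabilities, as in [AL13]. The next lemma uses the pruning method of Koller and Megiddo [KM94].

**Lemma 2.2.** *For $n\ge8$ there is an explicit set $\Sigma_n\subseteq S_n$ of size $n^{O(1)}$ that supports an 8-wise independent distribution.*

*Proof.* A uniform permutation is a product $c_2\cdots c_n$ of independent factors, where $c_j$ exchanges $j$ with a uniform element of $[j]$. Let $R(\sigma)$ be the matrix by which $\sigma$ acts on 8-tuples. Then $\mathbb ER(c_2\cdots c_j)=\mathbb ER(c_2\cdots c_{j-1})\,\mathbb ER(c_j)$. Multiply in the factors one at a time. After each step, replace the distribution by a basic feasible solution, on the current support, of the at most $n^{16}$ equations that prescribe $\mathbb ER$. The support and the bit lengths stay polynomial. □

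An *edge* is an ordered pair of distinct points. For a function $u$ on edges, $\bar u$ is its average and $\|u\|$ is its root mean square. Call $u$ *balanced* if all its row and column sums vanish.

**Lemma 2.3.** *Let $n$ be large and $\sigma$ be 8-wise independent. Let $e,e'$ be vertex-disjoint edges, and likewise $f,f'$.*

1. *If $u,u'\ge0$, then $\mathbb E[u(\sigma e)u'(\sigma e')]\le2\bar u\,\overline{u'}$.*
2. *If $u$ is balanced, then $\mathbb E\big(\sum_{h\in\mathcal P}u(\sigma h)\big)^2=O(|\mathcal P|\,\|u\|^2)$ for every set $\mathcal P$ of edges.*
3. *If $u$ is balanced and $|u|\le A$, then $|\mathbb E[u(\sigma e)u(\sigma e')u(\sigma f)u(\sigma f')]|\le2\|u\|^4$. This expectation is $O(A\|u\|^3/n)$ unless $e,e'$ and $f,f'$ cover the same four points.*

*Proof.* Part 1 holds because two independent uniform edges are disjoint with probability at least $1/2$.

Let $u$ be balanced. Condition on the values of $\sigma$ at up to seven points, including the tail of an edge $h$ but not its head. If $Z$ is the set of these values and $x$ is the image of the tail, the conditional mean of $u(\sigma h)$ is
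$$-\frac1{n-|Z|}\sum_{z\in Z\setminus\{x\}}u(x,z). \tag{2}$$
The same holds with head and tail exchanged.

Expand the square in part 2. At most $2|\mathcal P|$ terms involve two edges with the same endpoints, and each is at most $\|u\|^2$. There are $O(n|\mathcal P|)$ terms with one common endpoint, and each is $O(\|u\|^2/n)$ by (2). The other terms number at most $n^2|\mathcal P|$. Each is $O(\|u\|^2/n^2)$, because the sum of $u$ over edges avoiding $\{a,b\}$ is $u(a,b)+u(b,a)$.

The first bound in part 3 follows from Cauchy–Schwarz and part 1. For the second, some endpoint of $e$ or $e'$, say of $e$, lies on none of the other three edges. Apply (2) to it. The result is $O(1/n)$ times a bounded number of products. In each, the first two factors together have $L_2$ norm at most $A\|u\|$, and the last two have $L_2$ norm $O(\|u\|^2)$. □

### 2.2 Combinatorial rectangles

**Theorem 2.4** ([LLSZ97])**.** *There is an explicit subset of $M^\ell$ of size $(|M|\ell/\eta)^{O(1)}$ that meets every product set $M_1\times\dots\times M_\ell$ of density at least $\eta$.*

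This gives complete sets when there are few coordinates.

**Lemma 2.5.** *There is an explicit $t$-complete subset of $M^\ell$ of size $(|M|2^{\ell+t})^{O(1)}$.*

*Proof.* Use Theorem 2.4 with $\eta=e^{-2t}4^{-\ell}/|M|$. Given $q_j$ and $f_j$, let $e^{-c_j(a)}$ be the density of $\{a':f_j(a')\ge f_j(a)\}$. The uniform average of $e^{c_j/2}$ is at most $|M|^{-1}\sum_{i\le|M|}\sqrt{|M|/i}\le2$. Jensen's inequality gives $\mathbb E_{q_j}c_j\le2D(q_j)+\ln4$.

Maximize $\sum_j\mathbb E_{q'_j}f_j$ over distributions $q_j'$ with $\sum_j\mathbb E_{q'_j}c_j\le2t+\ell\ln4$. The $q_j$ are feasible. In a basic optimal solution, all the $q'_j$ except possibly one are point masses. Round that one to its best symbol, which adds at most $\ln|M|$ to the cost. We get symbols $a_j$ with $\sum_jf_j(a_j)\ge\sum_j\mathbb E_{q_j}f_j$ such that $\prod_j\{f_j\ge f_j(a_j)\}$ has density at least $\eta$. Any point of this product set proves (1). □

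### 2.3 Perfect hash functions

We need a weighted form of two-level hashing [FKS84, SS90]. Similar forms appear in [RS10, BDS13].

**Lemma 2.6.** *Fix $c>0$. For $t\ge1$ there is an explicit family of $(n2^t)^{O(1)}$ partitions of $[n]$, each into $O(t)$ parts, with the following property. For all weights $b_i\ge0$ of sum at most $t$, some partition in the family has the weights in every part, apart from the largest one, summing to at most $c$.*

*Proof.* Hash $[n]$ pairwise independently into $\ell$ buckets, where $\ell\in[t,2t)$ is a power of two. Let $C_j$ be the sum of $b_ib_{i'}$ over ordered pairs $i\ne i'$ in bucket $j$. Some hash function gives $\sum_jC_j\le t$.

Let $m_j\ge1$ be the least power of two with $m_j\ge2C_j/c^2$. Then $\sum_jm_j=O(t)$, so there are $2^{O(t)}$ possible sequences $(m_j)$. Split bucket $j$ according to the first $\log_2m_j$ bits of a second pairwise independent function. For at least half of these functions, the sum of $b_ib_{i'}$ over pairs that stay together is at most $c^2$. Theorem 2.4 with $\eta=2^{-\ell}$ supplies a choice that works for all $j$. The family consists of all combinations of the choices above.

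If the weights in a part, apart from the largest, sum to $R$, then $\sum_{i\ne i'}b_ib_{i'}\ge R^2$ on that part. Hence $R\le c$. □

### 2.4 Permanents

**Theorem 2.7.** *Let $P$ be an $n\times n$ matrix with rows $P_i$.*

1. ([Ego81, Fal81]) *If $P$ is doubly stochastic, then $\operatorname{per}P\ge n!/n^n$.*
2. ([CLL06]) *$|\operatorname{per}P|\le n!\,n^{-n/2}\prod_i\|P_i\|_2$.*

The second inequality has the following known entropy form.

**Corollary 2.8.** *Let $H\subseteq S_n$ have density $\eta$, and let $p_i$ be the law of $\pi(i)$ for uniform $\pi\in H$. Then $\sum_iD(p_i)\le2\ln(1/\eta)$.*

*Proof.* The average of $\prod_i\sqrt{np_i(\pi(i))}$ over $S_n$ is at most $1$. By Jensen's inequality, $H$ alone contributes at least $\eta\exp(\frac12\sum_iD(p_i))$. □

### 2.5 A normal form for threshold functions

For $u\ge-1$ define
$$\gamma(u)=\begin{cases}u&u\le1,\\1+\ln u&u\ge1.\end{cases}$$
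This function is increasing and 1-Lipschitz. It satisfies
$$\gamma(u)^2\le u\gamma(u),\qquad0\le u-\gamma(u)\le\tfrac12u\gamma(u),\qquad\varphi(u)\le u\gamma(u). \tag{3}$$
For $u\ge1$ the middle inequality follows from $u(1-\ln u)\le1$, and the last from $\varphi(u)\le u\ln(1+u)$. We also have, for all $u,u'\ge-1$,
$$\gamma(u)u'\le32\varphi(u')+\tfrac1{16}u\gamma(u). \tag{4}$$
To see this, put $y=\gamma(u)/32$ in Young's inequality $yu'\le\varphi(u')+e^y-1-y$. If $u\le1$, then $e^y-1-y\le y^2$. If $u>1$, the power series gives $e^y-1-y\le32^{-2}(eu-2)\le2\cdot32^{-2}u\gamma(u)$.

The next lemma separates the weights that must be treated exactly from those on which a constant factor may be lost. On the cube, this role is played by the split into large and small coefficients [Mon90, Ser06, RS10].

Let $\mathcal L\subseteq\mathbb R^I$ be a subspace whose vectors have coordinate sum zero. For $m>0$ and $1\le A\le\infty$ put
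$$K=\{g\in\mathcal L:-1\le g_e\le A\text{ for all }e\},\qquad\Phi(g)=\frac1m\sum_eg_e\gamma(g_e).$$

**Lemma 2.9.** *Suppose that $\Phi>\tau>0$ at every vertex of $K$, and that $\langle w,\cdot\rangle$ has a unique maximizer on $K$. Then there are $g\in K$ with $\Phi(g)=\tau$, a number $\lambda>0$, and $w'\in\lambda w+\mathcal L^\perp$ such that*
$$w'_e=\gamma(g_e)+z_e,$$
*where $z_e<0$ only if $g_e=-1$, and $z_e>0$ only if $g_e=A$. Moreover, if $g^0\in K$ satisfies $\frac1m\sum_e\varphi(g^0_e)\le\tau/512$ and $p=(1+g^0)/m$, then*
$$\langle w',p\rangle\le\tau/8+\langle z_+,p\rangle .$$

*Proof.* Let $\Psi(u)=\int_0^u\gamma$, which is strictly convex. The maximizer of $\lambda\langle w,g\rangle-\sum_e\Psi(g_e)$ on the polytope $K$ depends continuously on $\lambda$. It is $0$ at $\lambda=0$ and tends to a vertex as $\lambda\to\infty$. Choose $\lambda$ so that $\Phi(g)=\tau$. The optimality conditions give $w'$ and $z$. Finally, $\sum_e\gamma(g_e)\le\sum_eg_e=0$, so (4) gives $\langle\gamma(g),p\rangle\le32\tau/512+\tau/16=\tau/8$. □

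Note that $w$ and $w'$ order the points of the affine space $(1+\mathcal L)/m$ in the same way.

## 3 Construction for very small $\varepsilon$

We begin with the easier range of Theorem 1.1. It uses the classical three-stage factorization of permutations [Ben65].

**Proposition 3.1.** *If $t=\ln(1/\varepsilon)\ge n^{2/3}$, there is an explicit $\varepsilon$-net for LTFs on $S_n$ of size $2^{O(t)}$.*

*Proof.* Let $H$ be a halfspace of density at least $\varepsilon$, and let $b=\lfloor\sqrt n\rfloor$. There are at most $n^{2b}=2^{O(t)}$ ways to fix the images of the last $n-b^2$ points. For one of them, $H$ keeps density at least $\varepsilon$. We try them all, and so may assume that $n=b^2$.

Arrange the points in a $b\times b$ grid. Let $\rho_1,\rho_2$ be uniform permutations preserving every row, and $\chi$ a uniform permutation preserving every column, all independent. Given $\pi$, form the $b$-regular bipartite multigraph in which each point $x$ is an edge from the row of $x$ to the row of $\pi(x)$. Every proper edge coloring with $b$ colors yields a different factorization $\pi=\rho_1\chi\rho_2$, where the color of $x$ is the column of $\rho_2(x)$.

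By Theorem 2.7(1), a $j$-regular bipartite multigraph on these vertices has at least $j^bb!/b^b$ perfect matchings. Removing matchings one at a time gives at least $b!^{2b}/b^n$ colorings. Using $b!\le eb(b/e)^b$, we get
$$\Pr[\rho_1\chi\rho_2=\pi]\ge\frac1{b!^b\,b^n}\ge\frac{(eb)^{-b}}{n!}.$$
So the triples with product in $H$ have density at least $\eta=\varepsilon(eb)^{-b}=2^{-O(t)}$.

Each factor ranges over $(S_b)^b$. When two factors are fixed, $w(\rho_1\chi\rho_2)$ is a sum of functions of the $b$ coordinates of the third. Let $N_1$ be the $\ln(2/\eta)$-complete set of Lemma 2.5. Its size is $2^{O(t)}$.

For at least an $\eta/2$ fraction of the pairs $(\chi,\rho_2)$, the successful $\rho_1$ have density at least $\eta/2$, and so include a member of $N_1$. Therefore one $\rho_1\in N_1$ succeeds with at least an $\eta/(2|N_1|)=2^{-O(t)}$ fraction of the pairs. Fix it and repeat the argument for $\chi$, and then for $\rho_2$. We get sets $N_2,N_3$ of size $2^{O(t)}$, independent of $H$, such that $N_1N_2N_3$ meets $H$. □

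## 4 Construction for product spaces

We next remove the exponential dependence on the number of coordinates in Lemma 2.5. As in [RS10], we hash the coordinates into buckets and fill each bucket from a 5-wise independent space. The analysis of a bucket has to change, since a function on a large alphabet can be very skewed.

**Lemma 4.1.** *There are constants $0<c<1$ and $C$ with the following property. Let $S$ be a 4-wise independent sample space in $[m]^J$, where $m\ge2$. Let $\sum_iD(q_i)\le c$, and let the functions $f_i:[m]\to\mathbb R$ be injective. Then some distribution $\rho$ on $S$ has $D(\rho)\le C$ and $\mathbb E_\rho\sum_if_i(x_i)\ge\sum_i\mathbb E_{q_i}f_i$.*

*Proof.* Assume $J\ne\emptyset$. Let $v$ be a small constant and $c=v/512$. Apply Lemma 2.9 with $I=J\times[m]$, $A=\infty$, and $\tau=v$, where $\mathcal L$ consists of the vectors with sum zero on each $\{i\}\times[m]$. Every vertex of $K$ has $\Phi\ge1/2$.

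For uniform $x\in S$ write $g_i=g_{(i,x_i)}$, $\gamma_i=\gamma(g_i)$, and $h_i=g_i-\gamma_i$. Let $X=\sum_i\gamma_i$ and $Y=\sum_ih_i$. A subscript $-i$ omits the $i$th term. Let $\mathcal G$ be the event that no $g_i$ equals $-1$. By Lemma 2.9, it suffices to find $\rho$ supported on $\mathcal G$ with $D(\rho)=O(1)$ and $\mathbb E_\rho X\ge v/8$. We take $\rho$ proportional to
$$d=\mathbf 1_{\mathcal G}\cdot\big((1+X)_++Y\big).$$

Put $\mu_i=\mathbb Eh_i=-\mathbb E\gamma_i$ and $\mu=\sum_i\mu_i$. By (3), $\mu\le v/2$ and $\sum_i\mathbb E\gamma_i^2\le v$. Hence $\sum_i\Pr[g_i=-1]\le v$ and $\mathbb EX^2\le2v$. Also $\mathbb E[X_{-i}^2\mid x_i]\le2v$. It follows that $\mathbb Ed=1+O(\sqrt v)$. Moreover,
$$\mathbb E[Y\ln(1+Y)]\le\sum_i\mathbb E[h_i(\ln(1+h_i)+Y_{-i})]\le v+\mu^2.$$
Since $d\le1+|X|+Y$, we get $D(\rho)=O(1)$.

We now estimate $\mathbb E[dX]$. If $h_i>0$, then $\gamma_i>1$, so $\mathbb E[\mathbf 1_{\mathcal G}X\mid x_i]\ge(1-O(\sqrt v))\gamma_i$. Thus
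$$\mathbb E[\mathbf 1_{\mathcal G}YX]\ge\sum_i\mathbb E[h_i\gamma_i]-O(v^{3/2}).$$
Next, $\mathbb E[(1+X)X]\ge\sum_i\mathbb E\gamma_i^2-\mu-\mu^2$, and pointwise
$$(1+X)X-\mathbf 1_{\mathcal G}(1+X)_+X\le(X^2-1)\mathbf 1_{X<-1}+\sum_i\mathbf 1_{g_i=-1}X_{-i}^2 .$$
The last sum has expectation $O(v^2)$.

To bound the other term let $Q=\sum_{i\ne j}\gamma_i\gamma_j$. Centering the $\gamma_i$ and using 4-wise independence gives $\|Q\|_2\le\sqrt2v+2\mu\sqrt v+\mu^2=O(v)$. On the event $X<-1$,
$$X^2-1\le|Q|+\sum_{i<j}\gamma_i^2\gamma_j^2+\sum_i\gamma_i^2X_{-i}^2 .$$
Here we used that $\sum a_i-1\le\sum_{i<j}a_ia_j$ for $a_i\in[0,1]$, and that $\gamma_i>1$ forces $X_{-i}<-2$. The event has probability at most $2v$, so $\mathbb E[(X^2-1)\mathbf 1_{X<-1}]=O(v^{3/2})$.

Since $\sum_i\mathbb E[\gamma_i^2+h_i\gamma_i]=v$, we conclude that $\mathbb E[dX]\ge v/2-O(v^{3/2})$. For small $v$ this gives $\mathbb E_\rho X\ge v/4$. □

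**Proposition 4.2.** *If $m\ge2$ is a power of two and $t\ge1$, there is an explicit $t$-complete subset of $[m]^n$ of size $(mn2^t)^{O(1)}$.*

*Proof.* Let $S$ be the space of Fact 2.1. Take every partition $J_1,\dots,J_\ell$ from Lemma 2.6, with the constant $c$ of Lemma 4.1. Take every $y$ in the $C't$-complete subset of $S^\ell$ from Lemma 2.5, where $C'$ is a large constant. Output the string that agrees with $y_j$ on $J_j$ for each $j$.

We check (1) for injective $f_i$. Choose the partition for the weights $\min\{D(q_i),1\}$. In each nonempty part $J_j$, the coordinates other than one index $i_j$ have $\sum_iD(q_i)\le c$. Draw a symbol $a$ from $q_{i_j}$. The members of $S$ with $x_{i_j}=a$ form a 4-wise independent space on the other coordinates, so we can draw one of them using Lemma 4.1.

This defines a distribution $\rho_j$ on $S$ with $D(\rho_j)\le D(q_{i_j})+C$. Under it, the mean of $\sum_{i\in J_j}f_i(x_i)$ is at least $\sum_{i\in J_j}\mathbb E_{q_i}f_i$. As $\sum_jD(\rho_j)\le t+C\ell\le C't$, some $y$ attains the sum of these means. □

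## 5 The main construction

Both theorems will follow from one statement about convex hulls. We identify a tour with its permutation matrix and with its set of edges.

**Proposition 5.1.** *For every $0<\alpha<1$ there is $\delta>0$ such that the following holds for large $n$ and $\ln n\le t\le n^{1-\alpha}$. There is an explicit set $N$ of $2^{O(t)}$ tours whose convex hull contains every doubly stochastic matrix $p$ that has zero diagonal, entries at most $n^{\delta-1}$, and rows $p_i$ with $\sum_iD(p_i)\le t$.*

*Proof.* Let $\delta\le\alpha/1000$ be a sufficiently small constant. Set
$$\tau=512t,\qquad\kappa=\tau/n,\qquad k=\lceil\tau/\ln n\rceil,\qquad A=n^{2\delta},$$
and let $r\in[A^{10},2A^{10})$ be a power of two. Then $\sqrt\kappa=O(r^{-25})$ and $\tau A=o(n)$.

*The construction.* Divide $[n]$ into $B=\lfloor n/r\rfloor$ layers, each identified with $\mathbb Z_r$, and fewer than $r$ leftover points. For $b<B$, *block* $b$ consists of the $r^2$ edges from layer $b$ to layer $b+1$.

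Given $s\in\mathbb Z_r^{B-1}$, join point $i$ of layer $b$ to point $i+s_b$ of layer $b+1$. This gives $r$ paths. Link them and the leftover points, in a fixed order, into a tour $T_s$. The linking edges lie within the set $W$ formed by the first layer, the last layer, and the leftover points.

Let $N_0$ consist of the tours obtained by relabeling $T_s$ by $\sigma$. Here $\sigma$ ranges over $\Sigma_n$, and $s$ over the $10\tau$-complete set of Proposition 4.2. Let $N$ consist of all tours that differ from a member of $N_0$ in at most $C_1k$ edges, for a large absolute constant $C_1$. Then $|N|\le|N_0|n^{O(k)}=2^{O(t)}$.

*The objective.* Let $I$ be the set of edges, let $\mathcal L$ be the space of balanced functions, and let $m=n-1$. A vertex of $K$ has at most $2n$ coordinates outside $\{-1,A\}$, so it has $\Phi\ge n-3>\tau$. The vector $g^0=(n-1)p-1$ lies in $K$, and $\frac1m\sum_e\varphi(g_e^0)\le\sum_iD(p_i)\le t$.

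By separation, it suffices to find $T\in N$ with $w(T)\ge\langle w,p\rangle$ for each $w$ that has a unique maximizer on $K$. Take $g,w',z$ from Lemma 2.9. Our goal becomes
$$w'(T)\ge\tau/8+n^{\delta-1}\sum_e(z_e)_+ . \tag{5}$$

Call an edge *forbidden* if $g_e=-1$, and *allowed* otherwise. Call it *saturated* if $g_e=A$. The average of $g\gamma(g)$ over all edges is $\kappa$, so $\|g\|^2\le A\kappa$. For a tour $T$ write $\gamma(T)=\sum_{e\in T}\gamma(g_e)$.

**Claim 5.2.** *Some $T_0\in N_0$ has $\gamma(T_0)\ge\tau/4$ and at most $k$ forbidden edges.*

*Proof.* Choose $\sigma$ from the 8-wise independent distribution, and fix one block. For a shift $s\in\mathbb Z_r$, let $g_1,\dots,g_r$ be the values of $g$ on its $r$ edges after relabeling. Define
$$G_s=\sum_ig_i,\qquad X_s=\sum_i\gamma(g_i),\qquad d_s=(1+G_s)_+\cdot\mathbf 1[\text{no }g_i\text{ equals }-1].$$
We intend to choose $s$ with probability proportional to $d_s$. Writing $\mathbb E_s$ for the uniform average over shifts, we measure the errors by
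$$\Gamma=\mathbb E_sG_s,\qquad Q=\mathbb E_s\sum_{i\ne j}g_ig_j,\qquad\Delta=r^2\sum_s\sum_{i\ne j}\min\{g_i^2,1\}\,|g_j| .$$

The three parts of Lemma 2.3 give, in turn,
$$\mathbb E\Delta=O(r^5\kappa\|g\|)=O(r^{-19}\kappa),\qquad\mathbb E\Gamma^2=O(A\kappa),$$
$$\mathbb EQ^2=O\big(r\|g\|^4+r^4A\|g\|^3/n\big)=O(rA^2\kappa^2).$$
For the last estimate, $rQ$ has fewer than $r^3$ terms, each covers the same four points as at most four terms, and $1/n\le\kappa$.

We also have $\mathbb EX_s^2=O(rA\kappa)$. Indeed, $\mathbb EG_s^2=O(r\|g\|^2)$ by part 2 of the lemma, while $\mathbb E(G_s-X_s)^2\le r\|g\|^2+r^2\kappa^2$ by part 1 and (3).

Call the block *good* if $\Delta\le1/8$ and $|\Gamma|\le1/4$. It is bad with probability $O(A\kappa)$. Put
$$\mathrm{err}=A^2\mathbf 1_{\rm bad}+r^3\Delta+|Q|+A|\Gamma|\,\mathbb E_s|X_s| .$$
The estimates above and Cauchy–Schwarz give $\mathbb E[\mathrm{err}]=O(r^{0.7}\kappa)$. Hence the sum of $\mathrm{err}$ over all blocks has expectation $O(r^{-0.3}\tau)=o(k)$.

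We next record some pointwise facts about a shift $s$. If all $|g_i|<1/r$, then $d_s-1=G_s=X_s\in(-1,1)$. Otherwise some $|g_i|\ge1/r$, and then $\sum_{j\ne i}|g_j|\le\Delta$. In either case $|G_s|,|X_s|\le\min\{A+\Delta,rA\}$, and the shift has at most $1+\Delta$ forbidden edges. In the second case, if the block is good, then $d_s-1$ and $G_s$ are within $\Delta$ of $g_i$, and $X_s$ is within $\Delta$ of $\gamma(g_i)$. So in a good block, for every $s$,
$$|d_s-1-G_s|\le2\Delta,\qquad|\gamma(d_s-1)-X_s|\le2\Delta. \tag{6}$$
Finally, $0\le g_i-\gamma(g_i)\le A\min\{g_i^2,1\}$. Thus in every block
$$\mathbb E_s[G_sX_s]=\frac1r\sum_eg_e\gamma(g_e)+Q+O(A\Delta), \tag{7}$$
where $e$ ranges over the relabeled edges of the block.

In a bad block let $q$ be uniform on $\mathbb Z_r$. In a good block let $q(s)=d_s/(rZ)$, where $Z=\mathbb E_sd_s$. By (6), $|Z-1|\le|\Gamma|+2\Delta\le1/2$. We claim that in both cases
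$$\mathbb E_qX_s=\frac1r\sum_e(1+g_e)\gamma(g_e)+O(\mathrm{err}),\qquad D(q)\le\frac2r\sum_eg_e\gamma(g_e)+O(\mathrm{err}). \tag{8}$$

By (7), the first statement says that $\mathbb E_qX_s$ is within $O(\mathrm{err})$ of $\mathbb E_s[(1+G_s)X_s]$. In a bad block both quantities are $O(A^2+r^3\Delta)$. In a good block, replacing $1+G_s$ by $d_s$ costs $O(A\Delta)$, and dividing by $Z$ costs $O(A(|\Gamma|+\Delta)\mathbb E_s|X_s|)$.

The second statement is trivial in a bad block. In a good block it follows from (7) and
$$ZD(q)=\mathbb E_s[d_s\ln d_s]-Z\ln Z\le\mathbb E_s\varphi(d_s-1)\le\mathbb E_s[G_sX_s]+O(A\Delta),$$
where we used $Z\ln Z\ge Z-1$, (3), and (6).

Now sum over the blocks, writing $q_b$ for the distribution in block $b$. By (8), $\mathbb E\sum_bD(q_b)\le(2+o(1))\tau$. So $\sum_bD(q_b)\le10\tau$ with probability at least $3/4$.

Let $u=(1+g)\gamma(g)$. Since $\bar g=0$, (3) gives $\bar u\ge\kappa/2$ and $\|u\|\le(A+1)\sqrt\kappa$. By orthogonal projection, write
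$$u(x,y)=\bar u+u_1(x)+u_2(y)+u^\circ(x,y),$$
with $u^\circ$ balanced and $u_1,u_2$ of mean zero. All three have norm $O(\|u\|)$, because the correlation of $u_1(x)$ and $u_2(y)$ on a random edge is at most $1/(n-1)$ in absolute value.

Consider $\frac1r\sum_eu(e)$ over the relabeled edges of all blocks. The constant term contributes at least $(1/2-o(1))\tau$. The term $u_1$ contributes its sum over all but fewer than $2r$ points, which has $L_2$ norm $O(r\|u\|)=o(1)$. The same holds for $u_2$. By Lemma 2.3(2), the contribution of $u^\circ$ has $L_2$ norm $O(\sqrt{n/r}\,\|u\|)=O(A\sqrt{\tau/r})=o(\tau)$.

Consequently, each of the following holds with probability $1-o(1)$:

- The sum of $\mathbb E_{q_b}X_s$ over all blocks is at least $\tau/3$.
- The sum of $1+\Delta$ over the bad blocks is at most $k$.
- The sum of $|g_e|$ over edges within $\sigma(W)$ is at most $1/2$, since its mean is at most $9r^2\|g\|=o(1)$.

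Fix a $\sigma$ with these three properties and with $\sum_bD(q_b)\le10\tau$. Some distribution on our complete set has marginals $q_b$. So the set contains a vector of shifts, each in the support of its $q_b$, whose values $X$ sum to at least $\tau/3$. Its shifts in good blocks use no forbidden edge, and those in bad blocks use at most $k$. The linking edges are allowed and contribute at least $-1/2$. □

We collect the second term of (5) with a few saturated edges.

**Claim 5.3.** *There is a set $F$ of at most $k$ vertex-disjoint saturated edges with $\sum_{e\in F}z_e\ge n^{\delta-1}\sum_e(z_e)_+$.*

*Proof.* Each row and column of $1+g$ sums to $n-1$, so each point lies on at most $2n/A$ saturated edges. Greedy coloring splits these edges into $O(n/A)$ matchings. Since $\Phi(g)=\tau$, there are at most $\tau n/(A\ln A)=O(kn/(\delta A))$ saturated edges. Cutting the matchings into pieces of size at most $k$ therefore gives $O(n/(\delta A))=o(n^{1-\delta})$ pieces. Take the best piece. □

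**Claim 5.4.** *Some tour $T$ contains $F$, has no forbidden edge, and differs from $T_0$ in at most $C_1k$ edges, where $C_1$ does not depend on $\delta$.*

*Proof.* There are at most $\tau n$ forbidden edges. Call a point *light* if it lies on at most $n/100$ of them. All but $200\tau$ points are light. Every point has at least $(n-1)/(A+1)$ allowed out-neighbors, and as many allowed in-neighbors.

If $T_0$ is not already as required, delete its forbidden edges and all its edges touching a point of $F$, and add $F$. We get at most $5k$ disjoint paths that cover $[n]$, counting isolated points as paths.

We first make all endpoints light. Suppose a path ends at a point $x$ that is not light. Choose an allowed out-neighbor $y$ of $x$ that is light, is not on an edge of $F$, and has two light neighbors on its path. These conditions exclude only $O(\tau)=o(n/A)$ points. Cut $y$ out of its path and append it after $x$. This adds one path, and all new endpoints are light. Treat the starting points in the same way. We end with $\ell\le15k$ paths.

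At least $n/2$ path edges lie outside $F$ and have two light endpoints. Delete $L=C_0k$ of them, chosen uniformly at random, where $C_0\ge150$ is a large absolute constant. For a light point $x$, at most a $1/50$ fraction of the candidate edges have a head $y$ with $(x,y)$ forbidden. The probability that more than $L/10$ deleted edges have this property is $e^{-\Omega(L)}$, even conditioned on any one edge being deleted. The symmetric statement holds for tails. There are at most $3L$ endpoints after the deletion, so for large $C_0$ some choice has no such failure at any endpoint.

Form a digraph on the resulting $\ell+L$ paths, with an arc when the edge from the end of one path to the start of another is allowed. All in-degrees and out-degrees are at least $L-1-L/10\ge(\ell+L)/2$. By Ghouila-Houri's theorem [Gho60], a digraph whose in-degrees and out-degrees are all at least half its order has a Hamilton cycle. This cycle joins the paths into $T$. □

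The tour $T$ belongs to $N$. All values of $\gamma(g)$ lie in $[-1,1+\ln A]$, and $k\le2\tau/\ln n$. Hence, for small $\delta$ and large $n$,
$$\gamma(T)\ge\tau/4-C_1k(2+2\delta\ln n)\ge\tau/8 .$$
Since $z\ge0$ on allowed edges, $w'(T)\ge\gamma(T)+\sum_{e\in F}z_e$. Together with Claim 5.3 this proves (5), and with it Proposition 5.1. □

## 6 Construction of $\varepsilon$-nets for tours and permutations

To apply Proposition 5.1 we must get rid of popular edges. We do so by passing to a maximal restriction, a device familiar from work on sunflowers and spread families [ALWZ21, KZ24]. For $H\subseteq S_n$ and a set $F$ of pairs, let $H_F$ consist of the $\pi\in H$ with $\pi(i)=j$ for all $(i,j)\in F$.

**Lemma 6.1.** *Fix $0<\delta<1$, let $n$ be large, and let $H\subseteq S_n$ have density at least $\eta$. There is a set $F$ of $O(\ln(1/\eta)/\ln n)$ pairs such that $|H_F|\ge\eta(n-|F|)!$, and every pair outside $F$ is used by at most an $n^{\delta/2-1}$ fraction of $H_F$.*

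*Proof.* Choose $F$ to maximize $|H_F|\,n^{(1-\delta/2)|F|}$, and let $f=|F|$. Comparison with $F\cup\{e\}$ gives the last property. Comparison with the empty set, together with $n!/(n-f)!\ge(n/e)^f$, gives
$$1\ge\frac{|H_F|}{(n-f)!}\ge\eta\,(n^{\delta/2}/e)^f .$$
This yields the other two properties. □

In both proofs below we may assume that $n$ is large, since otherwise the whole domain serves as the net. Put $t=2\ln(3n/\varepsilon)$. There are $2^{O(t)}=(n/\varepsilon)^{O(1)}$ sets $F$ of $O(t/\ln n)$ pairs, and our nets try all of them. In the ranges considered, $n'=n-|F|\ge n/2$.

*Proof of Theorem 1.2.* Use Proposition 5.1 with $\alpha/2$ in place of $\alpha$, noting that $\ln n'\le t\le(n')^{1-\alpha/2}$. For each $F$ that is a union of disjoint paths, contract the paths to single points. Tours containing $F$ then correspond to tours on $n'$ points, and halfspaces correspond to halfspaces. Put into the net all tours that correspond to members of the set $N$ on $n'$ points.

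Let $H$ be the set of tours in a halfspace, with $|H|\ge\varepsilon|\mathcal T_n|$. Its density in $S_n$ is at least $\varepsilon/n$. The set $F$ from Lemma 6.1 is a proper subset of a tour, and so is a union of disjoint paths. After contraction, $H_F$ is a set of tours of density at least $\varepsilon/n$ in $S_{n'}$.

Its average matrix $p$ has zero diagonal and entries at most $(n')^{\delta-1}$. By Corollary 2.8, $\sum_iD(p_i)\le t$. Hence $p$ is in the convex hull of $N$. The linear inequality defining the halfspace holds at $p$, and so it holds at some member of $N$. □

*Proof of Theorem 1.1.* By Proposition 3.1 we may assume that $\ln(1/\varepsilon)<n^{2/3}$. Use Proposition 5.1 with $\alpha=1/4$. For each partial permutation $F$, identify its extensions with $S_{n'}$ by numbering the unused rows and columns in order. Put into the net all extensions that correspond to $\sigma^{-1}T$, for $\sigma\in\Sigma_{n'}$ and $T\in N$.

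Let $H$ be a halfspace of density at least $\varepsilon$, and take $F$ from Lemma 6.1. View $H_F$ as a halfspace in $S_{n'}$. For fixed $\pi$ and 8-wise independent $\sigma$, the Bonferroni inequalities show that $\sigma\pi$ has no fixed point with probability at least $1-1+\frac12-\frac16=\frac13$. So for some $\sigma\in\Sigma_{n'}$, at least a third of the halfspace $\sigma H_F$ has no fixed point.

Let $p$ be the average matrix of these permutations. It has zero diagonal and entries at most $3n^{\delta/2-1}\le(n')^{\delta-1}$. By Corollary 2.8, $\sum_iD(p_i)\le t$. As before, some $T\in N$ lies in $\sigma H_F$, and then $\sigma^{-1}T\in H_F$. □
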